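# Exact Rates for Schedule-Free Gradient Boosting: How Greedy Fitting Cancels Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-free gradient boosting adds weak learners to an exploratory model and predicts with its running average. We ask what greedy fitting costs when the residuals are taken at that average. For squared loss and step size $\eta$, exact gradients give training loss $O(T^{-3/2})$ for every $\eta$. We prove that least-squares weak learners with minimal cosine angle $\Theta$ have worst-case loss of exact order $T^{-(3-\eta)/2}$. The exponent is the same for every $\Theta\in(0,1)$, and it is attained at all times on one finite sample. In particular, the method can diverge for $\eta>3$ with arbitrarily accurate learners. Without an angle condition, the critical step is $1$ and the sharp growth exponent is $(\eta-1)/2$. Below that step, averaging is strictly slower than classical boosting in the worst case over sums of two weak learners. The results extend to polynomially weighted averages, where greedy fitting cancels exactly a fraction $\eta/2$ of the damping.

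*Keywords:* Gradient boosting, primal averaging, schedule-free learning, heavy-ball method, minimal cosine angle, worst-case rates.

# Chapter 1. Introduction

Gradient boosting builds a predictor by repeatedly fitting a simple model to the current residuals [2]. Its analysis usually treats each fit as an approximate gradient, whose accuracy is measured by the minimal cosine angle (MCA) $\Theta$ of the learner class [4]. The resulting guarantees approach those of gradient descent as $\Theta\to1$.

İlhan [1] brings primal averaging and schedule-free learning [3] into boosting. Learners are added to an exploratory sequence, and a stable sequence averages it. The convergence analysis in [1] concerns a constant averaging weight. The schedule-free experiments there use weights of order $1/t$ and take residuals at the stable sequence, and no rate is given for that method.

We ask whether its rate approaches the exact-gradient rate as the learners become accurate. It does not. The loss in the exponent is set by the step size and is independent of the accuracy.

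The reason is geometric. Under averaging, the residual can rotate, turning through an angle of order $t^{-1/2}$ per round. A greedy learner may trail it by half of this angle, since a learner trailing further would have been selected a round earlier. The lag tends to zero, so every $\Theta<1$ eventually permits it. Yet it pushes the rotation forward with a force of the same order as the damping.

We treat averaging weights $k/(t+k)$ with $k>0$, where $k=1$ is uniform averaging, and put
$$\rho=\tfrac12+k\left(1-\tfrac\eta2\right).$$
We prove the following for squared loss.

1. For every $\eta>0$ and $\Theta\in(0,1)$, the worst-case loss has exact order $T^{-\rho}$. Exact gradients give $O(T^{-1/2-k})$ (Theorem 1).
2. Without an angle condition, the loss is uniformly bounded if and only if $\eta\le2-1/k$. Above this step the sharp growth exponent is $1-\rho$. At every step size, a sum of two weak learners can have loss at least of order $T^{1-\rho-\varepsilon}$ (Theorem 2).
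3. Taking residuals at an interpolated model removes the dependence of the guaranteed exponent on $\eta$ (Theorem 3).

# Chapter 2. Exact Rates for Schedule-Free Gradient Boosting

## 2.1 Background

### 2.1.1 Multi-Sequence Boosting

Let $\mathcal F$ be the span of a class $\mathcal B$ of weak learners on a sample, with the empirical inner product. We also allow a general real Hilbert space. Let $y$ be the projection of the response onto $\mathcal F$, so that the excess loss is $\mathcal L(F)=\frac12\|y-F\|^2$. Starting from the best constant $F_0=G_0$, the method iterates
$$
\begin{aligned}
Y_t&=(1-\beta)G_t+\beta F_t, & b_t&\in\arg\min_{b\in\mathcal B}\|y-Y_t-b\|,\\
G_{t+1}&=G_t+\eta b_t, & F_{t+1}&=\tfrac{t}{t+k}F_t+\tfrac{k}{t+k}G_{t+1}.
\end{aligned}\tag{2.1}
$$
For $\beta=1$ this is Algorithm 2 of [1] with decreasing weights. For $\beta<1$ and $k=1$ it is Algorithm 4 of [1] without warm-up. **We take $\beta=1$ except in Theorem 3.**

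### 2.1.2 Related Work

**Momentum in boosting.** Lu et al. [5] observe that uncorrected Nesterov momentum can diverge, and they obtain guarantees by correcting the residuals. Method (2.1) has no such correction. With exact gradients on a quadratic of unit curvature, Song et al. [10] identify $2/(1-\beta)$ as the stability threshold of schedule-free descent.

**Boosting as a subgradient method.** Freund, Grigas and Mazumder [6] interpret least-squares boosting as subgradient descent on the largest residual correlation. In this view, $b_t$ is a subgradient of
$$\Phi(x)=\tfrac12\sup_{h\in\mathcal B\setminus\{0\}}\langle x,h\rangle^2/\|h\|^2 .$$
Goujaud, Taylor and Dieuleveut [7] prove an $O(1/T)$ rate for uniform primal averaging on convex functions with a quadratic upper bound. Applied to $\Phi$, this gives loss $O(1/T)$ when $k=1$, $\eta\le1$ and $\Theta>0$. It is the best earlier bound we know for our problem, and our energy $E_t$ extends their Lyapunov function.

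**Continuous time.** The formal limit of (2.1) is the Nesterov equation [8] for $\Phi$, with friction $(2k+1)/\tau$ at time $\tau=2\sqrt{\eta kt}$. For differentiable, convex, 2-homogeneous potentials with quadratic growth, Aujol, Dossal and Rondepierre [9] obtain the rate $\tau^{-2k-1}\asymp t^{-k-1/2}$. We borrow the position–velocity cross term from these analyses.

**Lower bounds.** Describing runs by their inner products is standard in performance estimation [11]. Rotating trajectories give lower bounds for the constant-parameter heavy ball [12, 13], and an auxiliary coordinate is used in [14] to obtain a start from rest. Self-similar examples with two-term targets come from the theory of matching pursuit [15, 16].

**Positioning.** We improve the bound from [7] for $\eta<1$, extend it to all steps and all $k$, and prove that the result is sharp. The continuous-time exponent turns out to be wrong for the algorithm, although the increments of $\tau$ tend to zero.

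## 2.2 Methods

We first describe boosting runs by conditions on inner products. A Lyapunov analysis then gives the upper bounds. For the lower bounds, we build trajectories that meet the conditions at late times and repair their initial segments.

### 2.2.1 Setup and Notation

**Assumption 1 (Exact fitting).** The class $\mathcal B$ is closed under scalar multiplication, and the minima in (2.1) are attained.

**Assumption 2 (MCA).** For each $r\in\mathcal F$ there is a nonzero $h\in\mathcal B$ with $\langle r,h\rangle\ge\Theta\|r\|\|h\|$, where $\Theta\in(0,1]$.

These are the assumptions on learners made in [1]. Write $x_t=y-F_t$, $z_t=y-G_t$ and $x_{-1}=x_0$. The updates give $z_{t+1}=z_t-\eta b_t$ and
$$
z_t=x_t+\tfrac{t-1}{k}(x_t-x_{t-1}),\qquad
\eta k\,b_t=(t-1)(x_t-x_{t-1})-(t+k)(x_{t+1}-x_t).\tag{2.2}
$$
A *trajectory* is any sequence $(x_t)_{t\ge0}$ in a Hilbert space, with $z_t$ and the *increments* $b_t$ defined by (2.2). Equivalently, one may prescribe $x_0$ and the increments. Put
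$$\lambda_t=\|b_t\|,\qquad K(t,s)=\langle x_t,b_s\rangle,\qquad q=1-\rho=\tfrac12(1+\eta k-2k).$$
We use three conditions:

- **(C1)** $K(t,t)=\lambda_t^2$.
- **(C2)** $|K(t,s)|\le\lambda_t\lambda_s$ for $s\ne t$.
- **(C3)** $\lambda_t\ge\Theta\|x_t\|$.

By Cauchy–Schwarz, each condition, at given indices, passes to orthogonal direct sums of trajectories. An inequality is then strict in the sum if it is strict in one summand.

For a unit vector $e$, let $\mathcal C_\Theta(e)=\{h:\|h-\langle h,e\rangle e\|\le\Theta\|h\|\}$. This double cone has half-angle $\arcsin\Theta$. Every vector lies within angle $\arccos\Theta$ of it, so it satisfies Assumption 2.

### 2.2.2 Key Lemmas

**Lemma 1 (Runs and trajectories).** *A run under Assumption 1 satisfies (C1) and (C2), and also (C3) under Assumption 2. Conversely, suppose a trajectory satisfies (C1) and strict (C2). Then each $b_t$ is the unique least-squares fit to $x_t$ in $\bigcup_s\mathbb Rb_s$. This remains true after adding any lines $\mathbb Rh$ with $|\langle x_t,h\rangle|<\lambda_t\|h\|$ for all $t$.*

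*Proof.* The best fit on a line $\mathbb Rh$ is the orthogonal projection, and it reduces the squared error by $\langle x_t,h\rangle^2/\|h\|^2$. Hence $b_t$ is optimal exactly when (C1) holds and $|\langle x_t,h\rangle|\le\lambda_t\|h\|$ for all $h\in\mathcal B$. All the claims follow. □

**Lemma 2 (Runs without early ties).** *For every $n$ and $\Theta\in(0,1)$ there is a finite-dimensional trajectory satisfying (C1)–(C3), with (C2) and (C3) strict for indices at most $n$.*

*Proof.* Let $e_0,\dots,e_{n+1}$ be orthonormal, $H_t=\operatorname{span}(e_0,\dots,e_t)$, $H_{-1}=\{0\}$ and $x_0=e_0$. For $t\le n$ we choose unit vectors $g_t\in H_{t+1}\setminus H_t$ inductively, and set $b_t=\lambda_tg_t$ with $\lambda_t=\langle x_t,g_t\rangle>0$. By (2.2), $x_t\in H_t\setminus H_{t-1}$.

At stage $t$, let $v$ maximize $\langle x_t,\cdot\rangle$ over
$$\{h\in H_t:\ \|h\|\le1,\ |\langle x_s,h\rangle|\le\lambda_s\text{ for }s<t\}.$$
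This set contains a centered ball of radius greater than $\Theta$, so $\langle x_t,v\rangle>\Theta\|x_t\|$. It also contains $\pm g_s$ for $s<t$, and at these points only the norm constraint and the $s$-th constraint are active.

If $\pm g_s$ were a maximizer, the Karush–Kuhn–Tucker conditions would make $\pm x_t$ a nonnegative combination of $g_s$ and $x_s$. For $s<t-1$ this contradicts $x_t\notin H_{t-1}$. For $s=t-1$, the vectors $x_{t-1}$ and $g_{t-1}$ are independent modulo $H_{t-2}$, and by (2.2) their coefficients in $x_t$ have opposite signs. This is again a contradiction.

Thus $\langle x_t,v\rangle>|\langle x_t,g_s\rangle|$ for all $s<t$. Let $g_t$ be the unit vector $(1-\epsilon)v+ce_{t+1}$ with $c>0$. For small $\epsilon>0$, all the required inequalities are strict.

For $t>n$, take least-squares fits from the closed cone
$$\{h\in H_{n+1}:|\langle x_s,h\rangle|\le\lambda_s\|h\|\text{ for }s\le n\}.$$
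The earlier increments are also least-squares fits from this cone, and it contains $\mathcal C_\Theta(e_{n+1})$. Lemma 1 finishes the proof. □

**Lemma 3 (Filling a deficit).** *Let $d_t>0$ with $d_{t+1}/d_t\to1$. Let $e_t$ be unit vectors, any three consecutive ones being orthogonal. There are $\epsilon_t=O(\sqrt{d_t}/t)$ such that the trajectory $(\epsilon_te_t)$ satisfies, for large $t$,*
$$\lambda_t^2-K(t,t)=d_t,\qquad \lambda_t=O(\sqrt{d_t}),\qquad K(t,t)\ge0\ge K(t,t\pm1).$$

*Proof.* By (2.2), $\eta k b_t=(2t+k-1)x_t-(t-1)x_{t-1}-(t+k)x_{t+1}$, which gives the signs. Put $\epsilon_t^2=\eta^2k^2d_tv_t/t^2$. The required equation becomes
$$(1+o(1))v_{t-1}+(4+o(1))v_t+(1+o(1))v_{t+1}=1,$$
with coefficients independent of $v$. Set $v_t=0$ before a large index. Beyond that index, solving for the middle term defines a contraction, in the supremum norm, of the set of $[0,\frac13]$-valued sequences. Its fixed point gives the result. □

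Consequently, if a trajectory has deficit $K(t,t)-\lambda_t^2=d_t$, its direct sum with $(\epsilon_te_t)$ satisfies (C1) for large $t$.

### 2.2.3 Lyapunov Analysis

**Definition 1.** For $t\ge1$, let
$$Z_t=\|z_t\|^2,\quad U_t=\tfrac{\eta(t-1)}k\lambda_{t-1}^2,\quad E_t=Z_t+U_t,\quad V_t=\langle x_t,z_t\rangle.$$
Also let $X_t=\|x_t\|^2$ for $t\ge0$.

**Lemma 4 (One-step relations).** *If (C1) holds at $t\ge1$, then*
$$
\begin{aligned}
t(E_{t+1}-E_t)&=2qU_{t+1}-R_t,\\
t(V_{t+1}-V_t)&=k(Z_{t+1}-U_{t+1}-V_{t+1}),\\
t(X_{t+1}-X_t)&\le2k(V_{t+1}-X_{t+1}),
\end{aligned}
$$
*where $R_t=\frac{\eta t(t-1)}k\big(\lambda_t^2+\lambda_{t-1}^2-2K(t-1,t)\big)$. Under (C2), $R_t\ge0$.*

*Proof.* We have $Z_{t+1}-Z_t=\eta^2\lambda_t^2-2\eta\langle z_t,b_t\rangle$. By (2.2) and (C1),
$$2\eta\langle z_t,b_t\rangle=2\eta\lambda_t^2+\tfrac{\eta(t-1)}k(\lambda_t^2-\lambda_{t-1}^2)+R_t/t .$$
Adding $U_{t+1}-U_t$ to $Z_{t+1}-Z_t$ gives the first relation. For the second, take the inner product of $(t+k)x_{t+1}=tx_t+kz_{t+1}$ with $z_{t+1}$, and use $\langle x_t,z_{t+1}\rangle=V_t-\eta\lambda_t^2$. For the third, use $X_{t+1}-X_t\le2\langle x_{t+1},x_{t+1}-x_t\rangle$ and $t(x_{t+1}-x_t)=k(z_{t+1}-x_{t+1})$. □

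**Corollary 1 (Upper bounds).** *Let $T\ge1$.*

*(a) Under (C1)–(C3), $X_T\le C(\eta,k,\Theta)\,T^{-\rho}X_0$.*

*(b) If $b_t=x_t$ for all large $t$, then $X_T=O(T^{-k-1/2})$.*

*(c) Under (C1) and (C2), $X_T\le C(\eta,k)\,T^{\max(q,0)}X_0$.*

*Proof.* Condition (C1) gives $\lambda_t\le\|x_t\|$, so any fixed number of initial rounds costs only a constant factor.

(a) By (C3), $X_t\le CE_{t+1}/t$. Since $\|x_{t+1}\|\le\|x_t\|+\frac kt\|z_{t+1}\|$, we get $|V_{t+1}|\le Ct^{-1/2}E_{t+1}$. Hence $\Lambda_t=E_t+\frac qkV_t$ equals $(1+O(t^{-1/2}))E_t$. For large $t$, Lemma 4 gives
$$t(\Lambda_{t+1}-\Lambda_t)\le qE_{t+1}-qV_{t+1}\le(q+Ct^{-1/2})\Lambda_{t+1}.$$
Multiplying the factors $(1-q/t-Ct^{-3/2})^{-1}$ yields $E_T\le CT^qX_0$. Therefore $X_T\le CT^{q-1}X_0$.

(b) The bounds on $X_t$ and $V_{t+1}$ in terms of $E_{t+1}$ still hold for large $t$. Also $z_t-x_t=z_{t+1}+(\eta-1)x_t$, so
$$R_t=\eta k\tfrac t{t-1}\|z_t-x_t\|^2=\eta kZ_{t+1}+O(t^{-1/2})E_{t+1}.$$
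Repeat (a) with $\Lambda=E+(\frac qk+\frac\eta2)V$. The exponent $q$ becomes $q-\eta k/2=\frac12-k$.

(c) If $q\le0$, then $E_t$ is nonincreasing, and $x_T$ is a convex combination of $z_1,\dots,z_T$. If $q>0$, put $c=q(k+q)/(2k^2)$ and
$$\Lambda=E+\tfrac qkV+cX=U+\big\|z+\tfrac q{2k}x\big\|^2+\tfrac{q(2k+q)}{4k^2}X .$$
Lemma 4 gives $t(\Lambda_{t+1}-\Lambda_t)\le q\Lambda_{t+1}-c(2k+q)X_{t+1}$. Hence $\Lambda_T\le CT^qX_0$, and $\Lambda_T$ controls $X_T$. □

### 2.2.4 Worst-Case Trajectories

The next lemma lets us ignore finitely many rounds.

**Lemma 5 (Repair).** *Suppose a trajectory $x$ and an index $n$ satisfy:*

*(i) (C1) and strict (C2) hold for indices greater than $n$;*

*(ii) $t^{k+1/2}\lambda_t^2\to\infty$;*

*(iii) $\langle x_t,x_s\rangle=O(\lambda_t)$ as $t\to\infty$, for each $s$.*

*Then there is a direct sum $\tilde x$ of $x$ and a finite-dimensional trajectory that satisfies (C1) and strict (C2) at all indices, with $\langle\tilde x_t,\tilde x_0\rangle=O(\tilde\lambda_t)$. If $x$ satisfies strict (C3) for $t>n$ with some $\Theta<1$, then $\tilde x$ can be chosen to satisfy it for all $t$.*

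*Proof.* If no $\Theta$ is specified, take $\Theta=\frac12$.

*Step 1: the equalities.* Let $e_0,g_0,\dots,g_n$ come from the proof of Lemma 2, and let $D_t=K(t,t)-\lambda_t^2$ be the deficits of $x$. Define a trajectory $x'$ with $x'_0=e_0$ as follows. For $t\le n$ its increment is $\tau_tg_t$, where $\tau_t$ is the larger root of
$$\tau^2-\tau\langle x'_t,g_t\rangle=D_t/M^2 .$$
For $t>n$ its increment is $x'_t$. By induction on $t\le n$, these roots exist for large $M$ and converge, as $M\to\infty$, to the positive increment lengths in Lemma 2. The sum $\bar x=x\oplus Mx'$ satisfies (C1) everywhere, and strict (C2) for indices greater than $n$.

By (iii) and (2.2), $L_s=\limsup_t|K(t,s)|/\lambda_t$ is finite. Fix $M$ so that $M\tau_s>\max(L_s,\|x_s\|)$ for all $s\le n$. Corollary 1(b) and (ii) give $\|x'_t\|=o(\lambda_t)$. Therefore, for $s\le n$,
$$\limsup_t\frac{|\bar K(t,s)|}{\bar\lambda_t}\le L_s<\bar\lambda_s,\qquad
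\limsup_t\frac{|\bar K(s,t)|}{\bar\lambda_t}\le\|x_s\|<\bar\lambda_s .$$
So for some $n'\ge n$, the trajectory $\bar x$ satisfies strict (C2) whenever $\max(s,t)>n'$.

*Step 2: the remaining inequalities.* Let $x''$ be the trajectory of Lemma 2 for $n'$, and put $\tilde x=\bar x\oplus M'x''$. For large $M'$, the last summand enforces the finitely many strict inequalities with indices at most $n'$. All other conditions pass to the direct sum. The bound on $\langle\tilde x_t,\tilde x_0\rangle$ follows from (iii) for $x$, and from (C3) at large times for $x'$ and $x''$. □

Put $\omega=\sqrt{\eta k}$. In the two constructions below, we index time by $t+(k-1)/2$ and again call it $t$. Then (2.2) reads
$$\omega^2b_t=-t(x_{t+1}-2x_t+x_{t-1})-\tfrac{k+1}2(x_{t+1}-x_{t-1}).\tag{2.3}$$
The formulas below define $x_t$ for large $t$, and earlier terms are set to zero. We write $m=\min(s,t)$.

**Proposition 1 (Three spirals).** *There is a trajectory in $\mathbb R^9$ that satisfies (C1) and strict (C2) for all large indices, with $\lambda_t^2\sim\|x_t\|^2\sim3t^{-\rho}$.*

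*Proof.* Fix $A>0$ with $A^2/25\ge4\omega^4+8A+1$. In $\mathbb C^3=\mathbb R^6$, let $x_t=r(t)(e^{i\varphi_j(t)})_{j=1}^3$, where
$$r=t^{-\rho/2}e^{2t^{-1/4}},\qquad \varphi_1=2\omega\sqrt t,\qquad \varphi_2=\varphi_1-A\log t,\qquad \varphi_3=\varphi_1-t^{-1/8}.$$
The second and third phases keep different turns of the spiral apart.

*The increments.* Let $f_j=\log r+i\varphi_j$. By Taylor's formula in (2.3), the $j$-th coordinate of $b_t$ is $\mu_j(t)$ times that of $x_t$, where
$$\omega^2\mu_j=-t(f_j''+f_j'^2)-(k+1)f_j'+O(1/t).$$
Write $\mu_j=\alpha_j-i\delta_j$ and $\theta(t)=\omega t^{-1/2}$. Using $\rho=\frac12+k-\omega^2/2$, we obtain
$$\alpha_j=t\varphi_j'^2/\omega^2+O(1/t),\qquad
\delta_j=\theta(t)\big(\tfrac12-\omega^{-2}t^{-1/4}\big)+O(1/t).\tag{2.4}$$
Hence $K(t,t)=r(t)^2\Sigma(t)$, where
$$\Sigma=\sum_j\alpha_j=3-\tfrac{2A}\omega t^{-1/2}+O(t^{-5/8}).$$
The deficit is
$$d_t=r^2\sum_j(\alpha_j-|\mu_j|^2)\sim\tfrac{2A}\omega r^2t^{-1/2}.$$

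For large $t$, the differences $f_j(t\pm1)-f_j(t)$, and hence $\mu_j$, are convergent power series in $t^{-1/8}$. We may therefore differentiate the expansion of $\Sigma$ to get $|\Sigma'|\le\frac{2A}\omega t^{-3/2}$. With $\ell=|\log(s/t)|$, this gives
$$\sqrt{\Sigma(s)\Sigma(t)}\ge\Sigma(s)-\tfrac{4A}\omega m^{-1/2}\min(1,\ell).\tag{2.5}$$

*The greedy inequalities.* Put $u_j=\varphi_j(s)-\varphi_j(t)$. Then $K(t,s)=r(t)r(s)P$, where
$$P=\sum_j\big(\alpha_j(s)\cos u_j+\delta_j(s)\sin u_j\big).$$
We claim that for some $c>0$ and all large distinct $s,t$,
$$|P|\le\sqrt{\Sigma(s)\Sigma(t)}-c\,m^{-5/4}.\tag{2.6}$$

Suppose first that $|u_1|\le1$. Then $|s-t|=O(\sqrt m)$ and $u_j=(s-t)\theta(s)(1+O(m^{-1/2}))$, so $P>0$. Use $1-\cos u\ge|\sin u|\,|u|/2$ for $|u|<\pi$, together with (2.4) and $|s-t|\ge1$. This gives
$$\Sigma(s)-P\ge\sum_j|\sin u_j|\big(\tfrac12\alpha_j|u_j|-\delta_j\big)\ge c'|s-t|\,m^{-5/4}$$
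for some $c'>0$. The loss in (2.5) is $O(|s-t|m^{-3/2})$, so (2.6) follows.

Suppose next that $|u_1|=2\omega\sqrt m\,(e^{\ell/2}-1)>1$. For large $m$ this implies $m^{-1/2}\le2\omega\ell$. For $\alpha>0$ we have $|\alpha\cos u+\delta\sin u|\le\alpha-\frac\alpha4\sin^2u+\delta^2/\alpha$. Hence
$$|P|\le\Sigma(s)-\tfrac15\sum_j\sin^2u_j+\omega^2/m .$$
Moreover, $\sum_j\sin^2u_j\ge\frac12\sin^2(u_1-u_i)$ for $i=2,3$. There are two subcases.

- If $A\ell\le\pi/2$, use $|u_1-u_2|=A\ell$. The gain is at least $A^2\ell^2/25$. The losses, including (2.5), total at most $(4\omega^4+8A)\ell^2$. The margin is therefore at least $\ell^2\ge1/(4\omega^2m)$.
- If $A\ell>\pi/2$, use $|u_1-u_3|=m^{-1/8}(1-e^{-\ell/8})$. The gain is at least a positive constant times $m^{-1/4}$, while the losses are $O(m^{-1/2})$.

This proves (2.6).

*The equalities.* Add the trajectory of Lemma 3, with $e_t$ cycling through an orthonormal basis of $\mathbb R^3$. This enforces (C1) for large $t$ and does not decrease $K(t,t)$. It changes each $K(t,s)$ by $O(r(t)r(s)t^{-5/4}s^{-1/4})$, which the margin in (2.6) absorbs. Hence (C2) is strict for large indices, and the stated asymptotics hold. □

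**Proposition 2 (A self-similar trajectory).** *Let $\frac12-k<2a<q$. There is a trajectory satisfying (i)–(iii) of Lemma 5 with $\|x_t\|\sim t^a$.*

*Proof.* Put $\zeta=2a+k-\frac12$, so that $0<\zeta<\omega^2/2$. Choose
$$\tfrac34\zeta<J<\tfrac38\omega^2,\qquad \tfrac23J<\nu<2J-\zeta .$$
For a large constant $p$, let
$$\psi(u)=(1-J/p)e^{-u^2/2}+(J/p)(1+|u|)e^{-|u|}.$$
Both terms have positive Fourier transforms, the second being proportional to $(1+\xi^2)^{-2}$. So there are vectors with
$$\langle x_t,x_s\rangle=(ts)^a\psi(u),\qquad u=p\log(s/t).$$
The function $\psi$ is $C^2$ and is smooth on each closed half-line. Its derivatives there are $O(e^{-|u|/2})$. It has $\psi''(0)=-1$ and $\psi'''(0^\pm)=\pm2J/p$. Define
$$\kappa(u)=-e^{-u/(2p)}\Big(\psi''+\tfrac{2a+k}p\psi'+\tfrac{a(a+k)}{p^2}\psi\Big)(u).$$

*Choice of $p$.* As $p\to\infty$, $\kappa$ tends to $(1-u^2)e^{-u^2/2}$, uniformly on $\mathbb R$ and in $C^2$ on each half of $[-\frac12,\frac12]$. On that interval the limit is positive with negative second derivative. Outside it, the limit has modulus below $0.67$. Also $p\kappa'(0^\pm)\to\zeta\mp2J$. Using one-sided tangents at zero, we can therefore fix $p>\max(1,J)$ such that $\kappa(0)>\max(0.9,\,8J/(3\omega^2))$ and
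$$0<\kappa(u)\le\kappa(0)-\nu|u|/p\quad(|u|\le\tfrac12),\qquad |\kappa(u)|\le0.7\quad(|u|\ge\tfrac12).\tag{2.7}$$

*The inner products.* Apply (2.3) in the variable $s$. If $s\ne t$, the points $s-1,s,s+1$ lie on one closed side of $t$, so Taylor's formula applies. If $s=t$, the second difference has an extra term equal to one sixth of the jump in the third derivative. This gives
$$K(t,s)=\frac{p^2}{\omega^2}(ts)^{a-1/2}\Big[\kappa(u)-\frac{2J}{3t}\mathbf 1_{s=t}+O(m^{-2})\Big].\tag{2.8}$$
Now apply (2.3) in the variable $t$, at $t=s$. The corner of $\kappa$ contributes $-4J/s$ to the second difference of the bracket, and the diagonal term contributes $4J/(3s)$. Therefore
$$\lambda_s^2=\frac{p^2}{\omega^2}s^{2a-1}\Big[\frac{8J}{3\omega^2}+O(1/s)\Big].$$
By the choice of $p$, the deficit $d_t$ is asymptotic to a positive multiple of $t^{2a-1}$.

For $s\ne t$ we have $|u|/p\ge\log(1+1/m)$. By (2.7), the bracket in (2.8) then has modulus at most $\kappa(0)-\nu/m+O(m^{-2})$. Both diagonal brackets are at least $\kappa(0)-2J/(3m)-O(m^{-2})$. Since $\nu>2J/3$,
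$$|K(t,s)|<\sqrt{K(t,t)K(s,s)}$$
for all large distinct $s,t$.

*The equalities.* Add the trajectory of Lemma 3, with all $e_t$ orthogonal. This enforces (C1) and does not decrease $K(t,t)$. The only other entries that change are $K(t,t\pm1)$. They are positive and of order $d_t$, and they decrease by $O(d_t/t)$. Thus (i) holds, with $\lambda_t^2\asymp t^{2a-1}$. Condition (ii) follows from $\zeta>0$. Condition (iii) follows from $\langle x_t,x_s\rangle=O(t^{a-p/2})$. □

### 2.2.5 Main Convergence Results

**Theorem 1 (Exact rate under the MCA condition).** *Let $\eta,k>0$ and $\Theta\in(0,1)$.*

*(a) Under Assumptions 1 and 2, for all $T\ge1$,*
$$\boxed{\mathcal L(F_T)\le C(\eta,k,\Theta)\,T^{-\rho}\,\mathcal L(F_0),\qquad \rho=\tfrac12+k\big(1-\tfrac\eta2\big).}$$

*(b) There are a finite sample, a class satisfying both assumptions, and $c>0$ such that every fit is unique and $\mathcal L(F_T)\ge cT^{-\rho}\mathcal L(F_0)>0$ for all $T\ge1$.*

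*(c) If instead $\Theta=1$, then $\mathcal L(F_T)=O(T^{-1/2-k})$.*

*In particular, for $\Theta<1$ convergence is guaranteed exactly when $\eta<2+1/k$.*

*Proof.* Parts (a) and (c) follow from Lemma 1 and Corollary 1, because $\Theta=1$ forces $b_t=x_t$.

For (b), the trajectory of Proposition 1 satisfies the hypotheses of Lemma 5. Indeed, (ii) holds because $\rho<k+\frac12$, while (iii) and eventual strict (C3) hold because $\lambda_t\sim\|x_t\|$. The repaired trajectory $\tilde x$ is finite-dimensional. Identify its ambient space isometrically with the mean-zero functions on a finite sample, and let $e$ be the constant function $1$. Take $y=\tilde x_0$, so that $F_0=0$, and let
$$\mathcal B=\mathcal C_\Theta(e)\cup\bigcup_t\mathbb R\tilde b_t .$$
Assumption 2 holds. Every nonzero $h\in\mathcal C_\Theta(e)$ satisfies $|\langle\tilde x_t,h\rangle|\le\Theta\|\tilde x_t\|\|h\|<\tilde\lambda_t\|h\|$. By Lemma 1, $\tilde x$ is the unique run. It never vanishes, and $\|\tilde x_t\|\ge\|x_t\|$, which proves the bound. □

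**Theorem 2 (No angle condition).** *Let $\eta,k>0$.*

*(a) Under Assumption 1, $\mathcal L(F_T)\le C(\eta,k)\,T^{\max(1-\rho,0)}\mathcal L(F_0)$ for all $T\ge1$.*

*(b) For every $\varepsilon>0$ there are a class in a Hilbert space, a target that is a sum of two weak learners, and $c>0$ such that every fit is unique and*
$$\mathcal L(F_T)\ge c\,T^{1-\rho-\varepsilon}\mathcal L(F_0)>0\qquad\text{for all }T\ge1 .$$
*The first $T$ rounds can be realized on $T+2$ sample points with finitely many learner directions.*

*In particular, $\mathcal L(F_T)/\mathcal L(F_0)$ is bounded over all samples, classes and times exactly when $\eta\le2-1/k$.*

*Proof.* Part (a) is Corollary 1(c). For (b), take $2a>q-\varepsilon$ in Proposition 2 and apply Lemma 5. Adjoin an orthogonal unit vector $e$, which represents the constant function, and put $y=\tilde x_0$. Since $\langle\tilde x_t,y\rangle=O(\tilde\lambda_t)$ and every $\tilde\lambda_t$ is positive, there is $M$ with $|\langle\tilde x_t,y\rangle|<M\tilde\lambda_t$ for all $t$.

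Let $\mathcal B$ consist of the lines through $e$, through $y+Me$, and through each $\tilde b_t$. Then $y=(y+Me)-Me$ is a sum of two learners, and by Lemma 1 the unique run is $\tilde x$. The first $T$ rounds involve only the span of $e,\tilde x_0,\dots,\tilde x_T$. □

**Theorem 3 (Interpolated residuals).** *Let $0\le\beta<1$ and $0<\eta(1-\beta)<2$. Under Assumptions 1 and 2, $\mathcal L(F_T)=O(T^{-2k/(1-\beta)})$.*

*Proof.* Put $w_t=y-Y_t$, $\bar\eta=\eta(1-\beta)$ and $a_t=k/((1-\beta)(t+k))$. Exact fitting gives $\|w_t-\bar\eta b_t\|\le\xi\|w_t\|$, where $\xi^2=1-\bar\eta(2-\bar\eta)\Theta^2<1$. From (2.1),
$$x_{t+1}=(1-a_t)x_t+a_t(w_t-\bar\eta b_t),\qquad
w_{t+1}=(1+\beta a_t)(w_t-\bar\eta b_t)-\beta a_tx_t .$$
Let $B=2/(1-\xi)$ and $W_t=\|x_t\|+Ba_t\|w_t\|$. Since $a_t$ decreases to zero and $1+B\xi=B-1$, for large $t$ we have
$$W_{t+1}\le(1-a_t+Ba_t^2)\|x_t\|+a_t(B-1+B\xi a_t)\|w_t\|\le(1-a_t+Ba_t^2)W_t .$$
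Multiplying these inequalities gives $\|x_T\|=O(T^{-k/(1-\beta)})$. □

## 2.3 Discussion

Table 2.1 collects the results for uniform averaging.

| Residuals taken at | Learners | Worst-case loss |
|---|---|---|
| $F_t$ | exact gradients | $O(T^{-3/2})$ for all $\eta$ |
| $F_t$ | any MCA $\Theta\in(0,1)$ | exact order $T^{-(3-\eta)/2}$ |
| $F_t$ | no angle condition | $T^{\max(\eta-1,0)/2+o(1)}$ |
| $Y_t$, $\beta<1$ | any MCA $\Theta>0$ | $O(T^{-2/(1-\beta)})$ for $\eta<2/(1-\beta)$ |

*Table 2.1: Loss after $T$ rounds, relative to the initial loss, for $k=1$.*

**Comparison with classical boosting.** For $1<\eta<2$, classical boosting never increases the loss, whereas uniform averaging can make it grow polynomially. For $0<\eta\le1$ and targets in the closed symmetric convex hull of the unit-norm learners, classical boosting has loss $O(T^{-(2-\eta)/(4-\eta)})$ [17]. By scaling, this covers sums of two learners. Theorem 2 limits the corresponding exponent for uniform averaging to $(1-\eta)/2$, which is strictly smaller throughout this range. At $\eta=1$, no positive exponent can be guaranteed.

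**Consequence for convex optimization.** The function $\Phi$ arising from Theorem 1(b) is convex and 2-homogeneous on a finite-dimensional space. It satisfies $\frac{\Theta^2}2\|x\|^2\le\Phi(x)\le\frac12\|x\|^2$. Thus the heavy-ball method of [7] loses its $O(1/T)$ rate if its step is enlarged by any fixed factor. It can diverge once that factor exceeds $3$. Both happen on functions arbitrarily close in ratio to a perfectly conditioned quadratic.

# Chapter 3. Conclusion

When residuals are taken at the averaged model, greedy fitting changes the worst-case exponent from $\frac12+k$ to $\frac12+k(1-\eta/2)$, and no accuracy short of exact gradients avoids this. For uniform averaging, the critical step is $3$ under an MCA condition and $1$ without one. A larger $k$ (when $\eta<2$) or interpolated residuals improve the guaranteed exponent.

The results concern squared training loss without warm-up, and the constants depend on the parameters. The lower bounds use constructed learner classes, so it remains open whether trees of bounded depth attain them. For sums of two learners with $\eta<2-1/k$, we have shown only that the decay exponent cannot exceed $\rho-1$; its exact value is also open.
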